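\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Qs}{Q_{\mathrm{ssv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Squared-Variable Correspondence\\ for Nonlinear Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefiniteness constraint $C(x)\succeq 0$ can be traded for the equation $C(x)=FF^\top$, with $F$ a square matrix. Ding and Wright proved that the two formulations have corresponding second-order points, with no constraint qualification and no strict complementarity. We give a short, coordinate-free proof of their theorem. Every perturbation of $F$ can be written as $AF+E$ with $EF^\top=0$. In these variables, the second-order condition of the squared formulation separates into two independent parts: the part in $A$ is the curvature inequality of the original problem, and the part in $E$ is the sign condition on its multiplier. The proof uses no matrix decomposition and no property of the pseudoinverse other than $XX^\dagger X=X$.
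\end{abstract}

\section{Introduction}

Let $\Sym^d$ be the space of real symmetric matrices of order $d$, and let $f:\R^n\to\R$ and $C:\R^n\to\Sym^d$ be twice continuously differentiable. We compare the nonlinear semidefinite program
\begin{equation}\label{nsdp}\tag{NSDP}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad C(x)\succeq 0
\end{equation}
with its squared-slack formulation
\begin{equation}\label{ssv}\tag{SSV}
\min_{x\in\R^n,\ F\in\R^{d\times d}}\ f(x)\quad\text{s.t.}\quad C(x)=FF^\top .
\end{equation}
When the constrained matrix is itself the variable, it can be eliminated. For a twice continuously differentiable $h:\Sym^d\to\R$, the two problems are then
\begin{gather}
\min_{X\in\Sym^d}\ h(X)\quad\text{s.t.}\quad X\succeq 0, \label{bc}\tag{BC}\\
\min_{F\in\R^{d\times d}}\ g(F):=h(FF^\top). \label{dss}\tag{DSS}
\end{gather}
These labels come from Ding and Wright \cite{DW25}, as do the abbreviations 1C (first-order conditions), 2NC (second-order necessary conditions), and 2NP (a point where 2NC hold). As in their paper, 2NC for \eqref{nsdp} are the weak conditions, imposed on a subspace of directions.

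\paragraph{Main result}
We give a simpler proof of their main theorem \cite[Theorem~3.1]{DW25}, which is Theorem~\ref{th:main} below.
\begin{quote}
For every square $F$ with $FF^\top=C(x)$, the pair $(x,\Lambda)$ is a 2NP of \eqref{nsdp} exactly when $(x,F,\Lambda)$ is a 2NP of \eqref{ssv}.
\end{quote}
The obstacle is that, with $X=C(x)$ and $W=DC_x[z]$, one condition contains the term $\tr(WX^\dagger W\Lambda)$, while the other contains $\tr(\Lambda\Delta\Delta^\top)$, where $\Delta$ is a perturbation of $F$. We compare the two by perturbing multiplicatively. Moving $F$ to $(I+tA)F$ moves $X$ to
\[
(I+tA)X(I+tA)^\top=X+t\,(AX+XA^\top)+t^2AXA^\top .
\]
For $\Delta=AF$ and $W=AX+XA^\top$, both terms equal $\tr(\Lambda AXA^\top)$. These matrices $W$ make up exactly the subspace that appears in 2NC for \eqref{nsdp}. The remaining perturbations of $F$, whose rows are orthogonal to those of $F$, only test the sign of $\Lambda$.

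\paragraph{Variants}
The result for \eqref{bc} and \eqref{dss} is a special case. Our argument also covers the formulation with a symmetric slack,
\begin{equation}\label{sym}\tag{SSV-Sym}
\min_{x\in\R^n,\ F\in\Sym^d}\ f(x)\quad\text{s.t.}\quad C(x)=F^2,
\end{equation}
for which one implication needs the eigenvalue condition of \cite{DW25}:
\begin{equation}\label{ec}\tag{EC}
\text{there is no $\sigma\neq0$ such that both $\sigma$ and $-\sigma$ are eigenvalues of $F$.}
\end{equation}

\subsection{Related work}

\paragraph{The proof of Ding and Wright}
The only earlier proof of the full theorem that we know is the original one. It uses one technical lemma for each implication. The passage from \eqref{nsdp} to \eqref{ssv} rests on a trace inequality derived from $F^\top X^\dagger F\preceq I$ \cite[Lemma~2.1]{DW25}. Most of the work lies in the converse \cite[Lemma~2.2 and Appendix~A]{DW25}. There a particular $\Delta$ is built from the singular value decomposition of $F$, an entrywise weighting of $W$, and $F^\dagger$. One block computation shows that this $\Delta$ solves the linearized constraint, and another compares $\Delta\Delta^\top$ with $WX^\dagger W$.

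Our proof has no such construction and neither block computation. Every solution $A$ of $AX+XA^\top=W$ serves, so it is enough to know that one exists, and this follows by taking an orthogonal complement. Both implications are then read off from the single identity \eqref{key}. An equivalent identity, written with $I-F^\top X^\dagger F$, occurs inside the proof of \cite[Lemma~2.1]{DW25}, where it is used for the first implication only. We keep two short steps from \cite{DW25}: the equivalence of $\Lambda X=0$ and $\Lambda F=0$, and the rank-one test for $\Lambda\succeq0$. That test is standard in work on the Burer--Monteiro factorization \cite{BM03}; see, for example, \cite{JBAS10}.

\paragraph{Matrices of fixed rank}
The substitution is borrowed from the geometry of symmetric matrices of fixed rank. The description of their tangent space as $\{AX+XA^\top\}$ is classical \cite[Chapter~5]{HM94}, and Lemma~\ref{lem}(i) is that known fact, with a proof included. The directions $AF$ with $A$ symmetric are the horizontal directions of Bures--Wasserstein geometry \cite{BJL19,MA20}. Luo, Li, and Zhang \cite[Section~3]{LLZ21} match the second-order points of $h$ on a fixed-rank manifold with those of $h(FF^\top)$ for $F$ of full column rank, using block coordinates from an eigendecomposition. In their setting the component $E$ is absent, and so is the sign condition.

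\paragraph{Second-order conditions and reformulations}
Second-order conditions for \eqref{nsdp} were developed by Shapiro \cite{Sha97} and, in the weak form used here, by Forsgren \cite{For00}. Louren\c{c}o, Fukuda, and Fukushima \cite{LFF18} related them to those of \eqref{sym} under nondegeneracy and strict complementarity. Levin, Kileel, and Boumal \cite[Proposition~2.7]{LKB22} show that second-order points of a Burer--Monteiro formulation give first-order points of the original problem. Yang, Gao, and Yuan \cite{YGY25} study the transfer of a stronger notion of second-order stationarity, defined through second-order tangent sets, and find that it can fail at rank-deficient factors.

\subsection{Notation}

Matrix spaces carry the inner product $\ip{M}{N}=\tr(M^\top N)$. We write $DC_x[z]$ and $D^2C_x[z,z]$ for the first and second derivatives of $t\mapsto C(x+tz)$ at $t=0$, and likewise for other maps. The adjoint of $DC_x$ is $DC_x^*$. For $X\in\Sym^d$, the columns of $V_X$ form an orthonormal basis of the null space of $X$. If $X$ is nonsingular, the condition $V_X^\top WV_X=0$ is vacuous and $V_XV_X^\top=0$. The Moore--Penrose pseudoinverse of $X$ is $X^\dagger$; it satisfies $XX^\dagger X=X$.

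\subsection{Outline}

Section~\ref{sec:main} contains the definitions and the whole proof of the main theorem. Section~\ref{sec:sym} treats symmetric slacks, and Section~\ref{sec:ds} specializes the theorem to \eqref{bc} and \eqref{dss}. No proof relies on a cited result.

\section{Slack-variable formulations}

With a multiplier $\Lambda\in\Sym^d$, the Lagrangian of \eqref{nsdp} is $\cL(x,\Lambda)=f(x)-\tr(\Lambda C(x))$, and that of \eqref{ssv} is $\cL(x,\Lambda)+\tr(\Lambda FF^\top)$. Given $x$ and a direction $z\in\R^n$, we abbreviate
\[
X:=C(x),\qquad W:=DC_x[z],\qquad D^2\cL[z,z]:=D^2f_x[z,z]-\tr(\Lambda\,D^2C_x[z,z]).
\]
The two quadratic forms to be compared are
\begin{align*}
Q(z)&:=D^2\cL[z,z]+2\tr(WX^\dagger W\Lambda),\\
\Qs(z,\Delta)&:=D^2\cL[z,z]+2\tr(\Lambda\Delta\Delta^\top).
\end{align*}
The latter is the second derivative of the Lagrangian of \eqref{ssv} along $(z,\Delta)$.

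\subsection{Equivalence of 2NC for \eqref{nsdp} and \eqref{ssv}}\label{sec:main}

The following conditions are those of \cite[Section~3.1]{DW25}.

\begin{definition}[Optimality conditions for \eqref{nsdp}]\label{def:nsdp}
The pair $(x,\Lambda)$ satisfies 1C if
\begin{equation}\label{n1}\tag{NSDP-1C}
\nabla f(x)=DC_x^*(\Lambda),\qquad \Lambda X=0,\qquad X\succeq0,\qquad \Lambda\succeq0 .
\end{equation}
Call $z\in\R^n$ \emph{admissible} if $V_X^\top WV_X=0$. The pair satisfies 2NC if, besides \eqref{n1},
\begin{equation}\label{n2}\tag{NSDP-2NC}
Q(z)\ge0\quad\text{for every admissible } z .
\end{equation}
\end{definition}

\begin{definition}[Optimality conditions for \eqref{ssv}]\label{def:ssv}
The triple $(x,F,\Lambda)$ satisfies 1C if
\begin{equation}\label{s1}\tag{SSV-1C}
\nabla f(x)=DC_x^*(\Lambda),\qquad \Lambda F=0,\qquad X=FF^\top .
\end{equation}
Call $(z,\Delta)\in\R^n\times\R^{d\times d}$ an \emph{admissible pair} if $W=\Delta F^\top+F\Delta^\top$. The triple satisfies 2NC if, besides \eqref{s1},
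\begin{equation}\label{s2}\tag{SSV-2NC}
\Qs(z,\Delta)\ge0\quad\text{for every admissible pair } (z,\Delta).
\end{equation}
\end{definition}

One lemma removes $V_X$ and $X^\dagger$ from Definition~\ref{def:nsdp}. It involves neither a factor nor semidefiniteness.

\begin{lemma}\label{lem}
Let $X,W,\Lambda\in\Sym^d$ with $\Lambda X=0$.
\begin{itemize}
\item[(i)] $V_X^\top WV_X=0$ if and only if $W=AX+XA^\top$ for some $A\in\R^{d\times d}$.
\item[(ii)] For every such $A$, we have $\tr(WX^\dagger W\Lambda)=\tr(\Lambda AXA^\top)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The ``if'' part holds because $XV_X=0$. For ``only if'', let $T$ be the subspace of $\Sym^d$ formed by the matrices $AX+XA^\top$, and let $S\in\Sym^d$ be orthogonal to $T$. Then $2\ip{SX}{A}=\ip{S}{AX+XA^\top}=0$ for all $A$, so $SX=0$. As $S$ is symmetric, it has the form $V_XMV_X^\top$, whence $\ip{S}{W}=\ip{M}{V_X^\top WV_X}=0$. Thus $W\in(T^\perp)^\perp=T$.

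(ii) From $\Lambda X=X\Lambda=0$ we get $W\Lambda W=XA^\top\Lambda AX$. By cyclicity of the trace,
\[
\tr(WX^\dagger W\Lambda)=\tr(X^\dagger W\Lambda W)=\tr(\Lambda A\,XX^\dagger X\,A^\top)=\tr(\Lambda AXA^\top).\qedhere
\]
\end{proof}

\begin{theorem}[{Ding and Wright \cite[Theorem~3.1]{DW25}}]\label{th:main}
Let $x\in\R^n$ and $\Lambda\in\Sym^d$. If $(x,\Lambda)$ is a 2NP of \eqref{nsdp}, then $(x,F,\Lambda)$ is a 2NP of \eqref{ssv} for every $F\in\R^{d\times d}$ with $FF^\top=C(x)$. If $(x,F,\Lambda)$ is a 2NP of \eqref{ssv} for some $F\in\R^{d\times d}$, then $(x,\Lambda)$ is a 2NP of \eqref{nsdp}.
\end{theorem}

\begin{proof}
In both claims $X=FF^\top\succeq0$. Since $\Lambda X\Lambda=(\Lambda F)(\Lambda F)^\top$, the equations $\Lambda X=0$ and $\Lambda F=0$ are equivalent. Hence \eqref{n1} amounts to \eqref{s1} together with $\Lambda\succeq0$, and \eqref{s1} holds under either hypothesis.

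Splitting the rows of any $\Delta$ along the row space of $F$ and its orthogonal complement gives
\[
\Delta=AF+E,\qquad EF^\top=0 .
\]
For every $A$ and every $E$ with $EF^\top=0$, this $\Delta$ satisfies
\[
\Delta F^\top+F\Delta^\top=AX+XA^\top,\qquad \Delta\Delta^\top=AXA^\top+EE^\top .
\]
So $(z,AF+E)$ is an admissible pair exactly when $W=AX+XA^\top$, and then Lemma~\ref{lem}(ii) gives
\begin{equation}\label{key}
\Qs(z,AF+E)=Q(z)+2\tr(E^\top\Lambda E).
\end{equation}

\noindent\underline{\textbf{From \eqref{nsdp} to \eqref{ssv}.}}
If $(z,AF+E)$ is an admissible pair, then $z$ is admissible by Lemma~\ref{lem}(i). Both terms on the right of \eqref{key} are nonnegative, by \eqref{n2} and $\Lambda\succeq0$.

\smallskip
\noindent\underline{\textbf{From \eqref{ssv} to \eqref{nsdp}.}}
For admissible $z$, take $A$ from Lemma~\ref{lem}(i) and $E=0$. Then \eqref{key} gives $Q(z)\ge0$. It remains to check the sign of $\Lambda$. If $F$ is nonsingular, $\Lambda F=0$ forces $\Lambda=0$. Otherwise choose a unit vector $v$ with $Fv=0$, and take $z=0$, $A=0$, and $E=wv^\top$. Then \eqref{key} gives $w^\top\Lambda w\ge0$ for every $w\in\R^d$.
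\end{proof}

\begin{remark}
Identity \eqref{key} holds, with the same derivation, at any point satisfying \eqref{s1} with $F,\Delta\in\R^{d\times k}$. It then counts the directions of negative curvature. Let $F$ have rank $r$, and let the columns of $N\in\R^{k\times(k-r)}$ be an orthonormal basis of its null space. Then $E=MN^\top$ with $M=\Delta N$, so $\Qs(z,\Delta)=Q(z)+2\tr(M^\top\Lambda M)$. By Lemma~\ref{lem}(i), the linear map $(z,\Delta)\mapsto(z,M)$ sends the admissible pairs onto $\{\text{admissible } z\}\times\R^{d\times(k-r)}$. Write $\ind$ for the largest dimension of a subspace on which a form is negative definite. This number is additive over direct sums and is unchanged by composition with a linear surjection. With $Q$ and $\Qs$ restricted to their admissible subspaces, we obtain
\[
\ind\Qs=\ind Q+(k-r)\,\ind\Lambda .
\]
In particular, the correspondence persists whenever $r<k$, as observed for \eqref{bc} in \cite[Remark~2.1]{DW25}.
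\end{remark}

\subsection{Relationship of 2NC for \eqref{nsdp} and \eqref{sym}}\label{sec:sym}

Ding and Wright also use their appendix construction for symmetric slacks. Here we keep their entrywise solution of the linearized constraint, and \eqref{key} replaces the block computation that follows it.

\begin{definition}[Optimality conditions for \eqref{sym}]
A triple $(x,F,\Lambda)$ with $F\in\Sym^d$ satisfies 1C if $\nabla f(x)=DC_x^*(\Lambda)$, $\Lambda F+F\Lambda=0$, and $X=F^2$. It satisfies 2NC if, in addition, $\Qs(z,\Delta)\ge0$ for every admissible pair with $\Delta\in\Sym^d$.
\end{definition}

\begin{theorem}[{Ding and Wright \cite[Theorem~3.2]{DW25}}]
Let $F\in\Sym^d$ satisfy $F^2=C(x)$. If $(x,\Lambda)$ is a 2NP of \eqref{nsdp}, then $(x,F,\Lambda)$ is a 2NP of \eqref{sym}. The converse holds under \eqref{ec}.
\end{theorem}

\begin{proof}
\underline{\textbf{From \eqref{nsdp} to \eqref{sym}.}}
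Apply Theorem~\ref{th:main}, note that $\Lambda F=0$ implies $F\Lambda=0$, and restrict \eqref{s2} to symmetric $\Delta$.

\smallskip
\noindent\underline{\textbf{From \eqref{sym} to \eqref{nsdp}, under \eqref{ec}.}}
Let $P=V_XV_X^\top$, the orthogonal projector onto the common null space of $X$ and $F$. In an orthonormal eigenbasis of $F$, with eigenvalues $\sigma_i$, the map $M\mapsto MF+FM$ multiplies the entry $M_{ij}$ by $\sigma_i+\sigma_j$. By \eqref{ec}, this factor vanishes only on the block where $\sigma_i=\sigma_j=0$. Hence $\Lambda=P\Lambda P$. In particular $\Lambda F=0$, so \eqref{s1} holds and \eqref{key} applies.

If $z$ is admissible, $W$ vanishes on that block. Dividing its other entries by $\sigma_i+\sigma_j$ gives a symmetric $\Delta$ with $\Delta F+F\Delta=W$ and $P\Delta P=0$. The component $E$ of this $\Delta$ is $\Delta P$, so $\Lambda E=\Lambda P\Delta P=0$, and \eqref{key} gives $Q(z)=\Qs(z,\Delta)\ge0$.

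Finally, for a unit vector $w$ with $Fw=0$, the pair $(0,ww^\top)$ is admissible, so $2w^\top\Lambda w=\Qs(0,ww^\top)\ge0$. Together with $\Lambda=P\Lambda P$, this shows that $\Lambda\succeq0$.
\end{proof}

\section{Direct substitution}\label{sec:ds}

The problems \eqref{bc} and \eqref{dss} need no separate argument.

\begin{definition}[Optimality conditions for \eqref{bc} and \eqref{dss}]
A matrix $X\in\Sym^d$ satisfies 2NC for \eqref{bc} if $X\succeq0$, $\nabla h(X)\succeq0$, $\nabla h(X)X=0$, and
\[
D^2h_X[W,W]+2\tr(WX^\dagger W\,\nabla h(X))\ge0\quad\text{for all $W\in\Sym^d$ with $V_X^\top WV_X=0$}.
\]
A matrix $F\in\R^{d\times d}$ satisfies 2NC for \eqref{dss} if $\nabla g(F)=0$ and $D^2g_F[\Delta,\Delta]\ge0$ for all $\Delta\in\R^{d\times d}$.
\end{definition}

\begin{theorem}[{Ding and Wright \cite[Theorem~2.1]{DW25}}]
A matrix $F\in\R^{d\times d}$ is a 2NP of \eqref{dss} if and only if $X=FF^\top$ is a 2NP of \eqref{bc}.
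\end{theorem}

\begin{proof}
Identify $\Sym^d$ isometrically with $\R^n$, and let $f=h$ and $C(X)=X$. Then $z=W$, stationarity reads $\Lambda=\nabla h(X)$, and Definition~\ref{def:nsdp} becomes 2NC for \eqref{bc}. Each $\Delta$ lies in exactly one admissible pair, namely $(W,\Delta)$ with $W=\Delta F^\top+F\Delta^\top$. The chain rule gives
\[
\nabla g(F)=2\Lambda F,\qquad D^2g_F[\Delta,\Delta]=D^2h_X[W,W]+2\tr(\Lambda\Delta\Delta^\top)=\Qs(W,\Delta).
\]
So Definition~\ref{def:ssv} becomes 2NC for \eqref{dss}, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Conclusion}

The correspondence of Ding and Wright follows from one orthogonal splitting of the perturbations of the factor. The directions $AF$ carry the curvature inequality of the semidefinite program, the directions $E$ with $EF^\top=0$ carry the sign of the multiplier, and the two do not interact. The square shape of $F$ is used once, to guarantee a nonzero direction of the second kind whenever the multiplier is nonzero.

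\end{document}
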